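# Sharp conditions for convergence of the cost in a pattern search algorithm with adaptive precision simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the cost converges along bounded sequences of iterates of the adaptive precision pattern search algorithm of Wetter and Polak. At its $N$th precision, this algorithm evaluates a cost function of $n$ design parameters with an error of at most $K\eta_N$, where $K$ is unknown. It requires a decrease of $\zeta\eta_N$ and uses a mesh size of about $\eta_N^{\alpha/2}$, with $0<\alpha<1$. We prove that the cost converges if $\zeta\ge 2K$, if $\sum\eta_N<\infty$, or if $\alpha<2/n$.

If $\eta_{N+1}/\eta_N$ is bounded away from zero, we prove that this list is complete, even for independent, uniformly distributed errors. When all three conditions fail, we construct a twice continuously differentiable cost function and an initial iterate for which the cost oscillates with probability one. For a second such function, the cost converges with probability one to a value above the initial cost. For worst-case errors, we show that $C^{n-1,1}$ is exactly the Hölder smoothness that restores convergence.

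*Keywords:* Optimization; Generalized pattern search; Precision control; Sard's theorem

## 1. Introduction

A pattern search algorithm with exact function evaluations [3] never accepts a worse design. Hence, the cost converges along every bounded sequence of iterates. In simulation-based optimization, only approximations to the cost are available. Polak and Wetter [8,12] developed algorithms that begin with coarse approximations and tighten the precision after unsuccessful searches. They require the error bound to be known only up to a constant factor.

The algorithm in [12] can increase the precision many times before it refines the mesh. After each increase, the current design is evaluated again, and a worse neighbor may now appear to be better. It is shown in [12] that the accumulation points of the refining subsequence are stationary. This leaves open whether many small increases can add up so that the true cost fails to converge, or ends above its initial value.

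In this paper, we show that the answer depends on the number $n$ of design parameters. Let $K\eta_N$ be the error bound, $\zeta\eta_N$ the required decrease, and $\alpha$ the parameter that ties the mesh size to the precision. For bounded iterates, we prove that the cost converges if

$$\zeta\ge 2K,\qquad\text{or}\qquad \sum_{N}\eta_N<\infty,\qquad\text{or}\qquad \alpha<2/n. \tag{1}$$

Our main result is the converse, which includes the borderline case $\alpha=2/n$. Suppose that (1) fails and that $\inf_N\eta_{N+1}/\eta_N>0$. Then independent, unbiased errors drive the algorithm uphill with probability one, for a suitable initial iterate and $C^2$ cost function. The function depends on the algorithm parameters, but it is fixed before the errors are drawn.

The first two conditions in (1) are standard ways to control errors. For example, Zhou and Spall [14] obtain eventual monotonicity of a random search from an acceptance threshold that dominates the noise. It is also known that Sard's theorem yields convergence of the cost for stochastic gradient methods on $C^n$ functions, see [5], and we adapt that argument. Alarie et al. [1] prove stationarity results for an adaptive precision direct search with Gaussian errors. The counterexamples of Audet [2] and the non-convergence results of Huang and Zhang [6] concern exact evaluations, for which the cost is monotone.

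The closest counterexample that we know is due to Ríos-Zertuche [10]. Following Whitney [13], he constructs a Lipschitz function on a fractal curve and modifies it near a prescribed sequence, which becomes a subgradient sequence with non-convergent cost. We also use Whitney's idea and local modifications. In our setting, however, the cost function is smooth, the step sizes are dictated by the algorithm, and the iterates are random. To turn unbiased errors into directed motion, we use a sawtooth profile, as is done in ratchet models in physics [9]. To our knowledge, the threshold $2/n$ and the almost sure ascent are new.

## 2. Nomenclature

### 2.1. Conventions

(1) We use the maximum norm on $\mathbb R^n$ and denote the coordinate unit vectors by $e_i$.

(2) For $s>0$, let $r$ be the largest integer below $s$. We write $f\in\mathrm{Lip}(s)$ if $f\in C^r$ and its derivatives of order $r$ are Hölder continuous with exponent $s-r$ on bounded sets. Thus, $\mathrm{Lip}(n)=C^{n-1,1}$.

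(3) The letters $c$ and $C$ denote positive constants whose values may change. They may depend on the fixed data, but not on the running indices.

(4) Two points of a mesh of size $h$ are *neighbors* if they differ by $\pm he_i$. A *step* is a move to a neighbor.

(5) A *word* is a finite sequence with digits in $\{-1,0,1\}$. Words of equal length are ordered lexicographically.

## 3. Minimization problem

We consider the problem $\min_{x\in\mathbf X}f(x)$, where $\mathbf X\subset\mathbb R^n$ is a product of closed, possibly unbounded intervals. For $N\ge1$, a simulation provides an approximating cost function $f_N$, which may be discontinuous. In the notation of [12], $f_N=f^*(\rho(N),\cdot)$ and $\eta_N=\varphi(\rho(N))$. Throughout, $K>0$ and the sequence $\{\eta_N\}$ decreases strictly to zero.

**Assumption 3.1.** *The function $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, and*

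$$f_N(x)=f(x)+\eta_N\,\xi_N(x),\qquad |\xi_N(x)|\le K. \tag{2}$$

In [12], the bound is required only on bounded sets and for sufficiently high precision. This makes no difference for the limiting behavior of a bounded sequence.

For our main counterexample, we will also need the following assumption, which holds for geometric and for polynomial sequences.

**Assumption 3.2.** $\inf_N\eta_{N+1}/\eta_N>0$.

## 4. Optimization algorithm

We will now state Algorithm 5.1 of [12] in our notation.

**Algorithm 4.1.**

| | |
|---|---|
| Data | $\alpha\in(0,1)$, $\zeta\ge0$, $x_0\in\mathbf X$, $\Delta_0>0$. |
| Step 0 | Start with $k=0$ and $N=1$. |
| Step 1 | Examine the points $x'=x_k\pm\Delta_ke_i$ that lie in $\mathbf X$. If one of them passes the test $f_N(x')-f_N(x_k)<-\zeta\eta_N$, take the first such point as $x_{k+1}$, keep $\Delta_{k+1}=\Delta_k$, and go to Step 3. |
| Step 2 | Keep $x_{k+1}=x_k$ and increase $N$ by one. Let $\Delta_{k+1}=\Delta_k/2^m$, where $m\ge0$ is the least integer with $(\Delta_k/2^m)^2\le\eta_N^\alpha$. |
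| Step 3 | Increase $k$ by one and return to Step 1. |

None of our results depends on the order in which the points are examined. We define

$$p\triangleq 2/\alpha>2,\qquad h_j\triangleq\Delta_02^{-j},\qquad \mathbb M_j\triangleq h_j\mathbb Z^n .$$

We call the iterations that use $f_N$ *stage $N$*. The mesh size in stage $N$ is $h_{j(N)}$, where $j(1)=0$ and, for $N\ge2$, $j(N)$ is the least $j\ge0$ with $h_j^p\le\eta_N$. We call $j(N)$ the *level* of the stage. It does not depend on $f$ or on the errors. The iterates of level $j$ lie in $x_0+\mathbb M_j$, and

$$h_j^p\le\eta_N<2^ph_j^p\qquad\text{if } j=j(N)\ge1. \tag{3}$$

Let $S_j\ge0$ be the number of stages of level $j$. By (3),

$$\sum_N\eta_N=\infty\quad\Longleftrightarrow\quad\sum_jS_jh_j^p=\infty. \tag{4}$$

Under Assumption 3.2, (3) also yields an integer $j_*$ such that $j(N+1)-j(N)\le j_*$ for all $N$.

**Definition 4.2 (Independent errors).** *We say that the errors are independent if the variables $\xi_N(x)$, for $N\ge1$ and $x\in x_0+\mathbb M_{j(N)}$, are independent and have a common distribution whose support is $[-K,K]$.*

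An example is the uniform distribution. We may extend $\xi_N$ to be constant on the cubes centered at the mesh points, so that $f_N$ is piecewise smooth.

## 5. Construction of a set of stationary points

We will now construct a version of Whitney's function [13] that is adapted to the meshes $\mathbb M_j$. In this section, $n\ge3$, $d\in(2,n]$ and $\lambda\triangleq3^{-n/d}$. Thus, $\lambda\le1/3$ and $\lambda^d=3^{-n}$.

### 5.1. Ternary scales

**Definition 5.1 (Ternary scale).** *Let $\nu\in\{0,2\}$. A map $\chi$ from words to $\mathbb R$ is a ternary scale of type $\nu$ if appending a zero does not change its value, and if*

$$c\,(\lambda^m+\lambda^rr^{-\nu})\le\chi(w')-\chi(w)\le C\lambda^r \tag{5}$$

*for all words $w<w'$ of length $m$ that first differ at position $r$. We denote by $\mathbf E_m$ the set of values on words of length $m$, and by $\mathbf E$ the closure of $\bigcup_m\mathbf E_m$.*

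We need one scale that lies on the meshes and one that avoids them.

**Lemma 5.2.**

(1) *If $d<n$, there exist a ternary scale of type 0 and a $c_0>0$ such that $\mathbf E_m\subset h_j\mathbb Z$ whenever $h_j\le c_0\lambda^m$.*

(2) *If $d\le n$, there exists a ternary scale of type 2 such that $\operatorname{dist}(\mathbf E,h_j\mathbb Z)\ge ch_j/j^4$ for all $j\ge1$.*

**Proof.** (1) Since $\lambda<1/3$, we can choose $c_0$ with $2(1+c_0)\lambda/(1-\lambda)<1$. Let $a_r$ be $\lambda^r$ rounded up to a multiple of the largest $h_j$ that does not exceed $c_0\lambda^r$. Then $\lambda^r\le a_r\le(1+c_0)\lambda^r$, and hence $a_r-2\sum_{i>r}a_i\ge c\lambda^r$. Thus, $\chi(w)\triangleq\sum_rw_ra_r$ has the required properties.

(2) Let $\beta_r\triangleq\lambda^r(1+1/(r+1))$ and $\chi_0(w)\triangleq\sum_rw_r(\beta_{r-1}-\beta_r)$. For $w,w'$ as in (5),

$$2\beta_{r-1}\ge\chi_0(w')-\chi_0(w)\ge\beta_{r-1}-3\beta_r+2\beta_m\ge\frac{\lambda^{r-1}}{r(r+1)}+2\lambda^m.$$

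Hence, $\chi_0$ is a ternary scale of type 2. Let $\mathbf E^0$ be the closure of its range.

For all $y\in\mathbb R$ and $r\ge1$, there is a $y'$ with $|y'-y|\le C_0\lambda^r$ and $\operatorname{dist}(y',\mathbf E^0)\ge c\lambda^r/r^2$, where $C_0$ is a constant. Indeed, if $\operatorname{dist}(y,\mathbf E^0)\ge\lambda^r$, we take $y'=y$. Otherwise, $|y-\chi_0(w)|<\lambda^r$ for a word $w$ of length at least $r$. We then take the midpoint of the gap between the values on words that begin with $w_1\cdots w_{r-1}0$ and those on words that begin with $w_1\cdots w_{r-1}1$. The least $r\ge1$ with $C_0\lambda^r\le h_j/j^2$ is at most $Cj$. For this $r$,

$$|y'-y|\le h_j/j^2,\qquad\operatorname{dist}(y',\mathbf E^0)\ge ch_j/j^4. \tag{6}$$

Let $\Psi_4$ be the identity. For $j\ge5$, let $\Psi_j\triangleq\Psi_{j-1}+g_j$, where $g_j$ is continuous and is affine between consecutive points of $h_j\mathbb Z$. If $j>5$, we set $g_j=0$ on $h_{j-1}\mathbb Z$. At every remaining $z\in h_j\mathbb Z$, we set $g_j(z)=y'-y$, using (6) with $y=\Psi_{j-1}(z)$.

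The Lipschitz constants of the $g_j$ add up to at most $\sum_{j\ge5}2/j^2\le1/2$. Hence, the limit $\Psi$ is an increasing bi-Lipschitz bijection of $\mathbb R$. It agrees with $\Psi_j$ on $h_j\mathbb Z$, so that $\operatorname{dist}(\Psi(h_j\mathbb Z),\mathbf E^0)\ge ch_j/j^4$ for $j\ge5$. Smaller $j$ are covered by reducing $c$. Thus, $\chi\triangleq\Psi^{-1}\circ\chi_0$ has the required properties. □

### 5.2. Polygons and their limit

Given a ternary scale, we order the grid $\mathbf E_m^n$ by Peano's rule [7]. Let $u$ be a word of length $nm$, and assign position $a$ to coordinate $i$ if $a\equiv i \pmod n$. Reverse the sign of each digit that is preceded by an odd number of zeros assigned to other coordinates. The resulting digits of coordinate $i$ form a word $w^i$, and we set $v(u)\triangleq(\chi(w^1),\dots,\chi(w^n))$. The sign reversal is an involution, so $v$ is a bijection onto $\mathbf E_m^n$.

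Consecutive words give adjacent grid points. To see this, note that passing to the next word raises a digit $u_a$ by one and changes all later digits from $1$ to $-1$. Exactly one of $u_a$ and $u_a+1$ is zero. Hence, in the other coordinates, the change of the later digits is canceled by a sign reversal. In the coordinate of $a$, the same sign applies to position $a$ and to all later positions. Thus, its word moves to its successor or predecessor.

Let $v_{m,0},v_{m,1},\dots$ be the grid points in this order, and let $\mathbf P_m$ be the polygon through them. Define $\tau_m:\mathbf P_m\to[0,1]$ to be affine on each edge, with

$$\tau_m(v_{m,i})\triangleq(i+\tfrac12)\lambda^{dm}.$$

Equivalently, $\tau_m(v(u))=\frac12+\sum_au_a3^{-a}$. Appending $n$ zeros shows that each vertex of $\mathbf P_m$ is a vertex of $\mathbf P_{m+1}$, at which $\tau_{m+1}=\tau_m$.

Let $\omega(t)\triangleq t^d\log^{\nu d}(2+1/t)$. We will use the following case of Whitney's extension theorem [11, Chapter VI].

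**Theorem 5.3.** *Let $\Gamma\subset\mathbb R^n$ be compact, and let $F:\Gamma\to[0,1]$ satisfy $|F(x)-F(x')|\le C\omega(\|x-x'\|)$. Then $F$ has an extension $F:\mathbb R^n\to[0,1]$ that belongs to $\mathrm{Lip}(s)$ for all $s<d$ and satisfies*

$$\|\nabla F(x)\|\le C\omega(t)/t\qquad\text{if }\operatorname{dist}(x,\Gamma)\le t. \tag{7}$$

Here all derivatives are prescribed to be zero on $\Gamma$. Hence, for every $s$, the extension is $\sum_QF(x_Q)\phi_Q$, where $\{\phi_Q\}$ is Whitney's partition of unity and $x_Q\in\Gamma$ is nearest to the cube $Q$. At distance $t$ from $\Gamma$, a bounded number of terms occur, their coefficients differ by $O(\omega(t))$, and $\nabla\phi_Q=O(1/t)$. This gives (7).

**Proposition 5.4.** *There exist a compact set $\Gamma$ and a function $F$ as in Theorem 5.3 such that, for all $m\ge1$:*

(1) *$F=\tau_m$ at the vertices of $\mathbf P_m$, these vertices lie in $\Gamma$, and every point of $\Gamma$ has a coordinate in $\mathbf E$;*

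(2) *the Hausdorff distance between $\mathbf P_m$ and $\Gamma$ is at most $C\lambda^m$, and $|F-\tau_m|\le C\omega(\lambda^m)$ on $\mathbf P_m$;*

(3) *an arc of $\mathbf P_m$ along which $\tau_m$ changes by $t$ has length at most $C(t\lambda^{(1-d)m}+1)$.*

**Proof.** For a word $w$ of length $r$, take the smallest closed interval that contains the values of $\chi$ on all words beginning with $w$. By (5), these intervals have length at most $C\lambda^r$ and are at least $\gamma_r\triangleq c\lambda^rr^{-\nu}$ apart. Let $\mathbf Q_{r,i}$ be the product of such intervals that contains $v_{r,i}$. Let $\mathbf R_{r,i}$ be the convex hull of $\mathbf Q_{r,i}\cup\mathbf Q_{r,i+1}$, which is a box.

Two grid edges without a common vertex are separated in some coordinate. Hence, $\operatorname{dist}(\mathbf R_{r,i},\mathbf R_{r,i'})\ge\gamma_r$ if $|i-i'|\ge2$. For $m\ge r$, a vertex of $\mathbf P_m$ with $i<\tau_m/\lambda^{dr}<i+1$ lies in $\mathbf Q_{r,i}$. Thus, each $x\in\mathbf P_m$ lies in a box $\mathbf R_{r,i}$ with $i\le\tau_m(x)/\lambda^{dr}\le i+2$. It follows that, for $x\in\mathbf P_m$ and $x'\in\mathbf P_{m'}$ with $m,m'\ge r$,

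$$\|x-x'\|<\gamma_r\quad\Longrightarrow\quad|\tau_m(x)-\tau_{m'}(x')|\le3\lambda^{dr}. \tag{8}$$

Consider all accumulation points of sequences $(z_m,\tau_m(z_m))$ with $z_m\in\mathbf P_m$. They form a compact set, which by (8) is the graph of a function $F$ on a compact set $\Gamma$. Choosing $r$ with $\gamma_{r+1}\le\|x-x'\|<\gamma_r$ in (8) gives the hypothesis of Theorem 5.3, and we extend $F$ accordingly. Part (1) holds because vertices persist and because every point of $\mathbf P_m$ has a coordinate in $\mathbf E$.

The boxes $\mathbf R_{m,i}$ cover $\Gamma$ and lie within $C\lambda^m$ of $\mathbf P_m$. Conversely, let $x$ lie on the edge from $v_{m,i}$ to $v_{m,i+1}$, and let this edge be parallel to $e_l$. For $m'>m$, the arc of $\mathbf P_{m'}$ between these vertices lies in $\mathbf R_{m,i}$ and contains a point with the same $l$th coordinate as $x$. In the limit, we obtain an $x'\in\Gamma$ with $\|x-x'\|\le C\lambda^m$ and $|F(x')-\tau_m(x)|\le\lambda^{dm}$. Together with (7), this proves (2).

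Finally, consider the edges whose two words $u$ first differ in the $r$th group of $n$ digits. Each has length at most $C\lambda^r$, and $\tau_m$ is a multiple of $\lambda^{dr}$ at its midpoint. The arc in (3) therefore meets at most $t\lambda^{-dr}+3$ of them. Summing over $r\le m$ proves (3). □

## 6. Convergence results

### 6.1. Sufficient conditions

Suppose that Assumption 3.1 holds and that the iterates are bounded. Each stage is then finite, because $f_N$ decreases strictly on a finite set. Let $y_N$ be the last iterate of stage $N$, and let $y_0\triangleq x_0$. If $x$ precedes $x'$ in stage $N$, then $f(x')\le f(x)+2K\eta_N$. In particular, every iterate $x$ of stage $N$ satisfies

$$f(y_N)-2K\eta_N\le f(x)\le f(y_{N-1})+2K\eta_N. \tag{9}$$

First, we show that for $\alpha<2/n$ the mesh has too few points to support a sustained ascent.

**Proposition 6.1.** *Suppose that Assumption 3.1 holds, that the iterates are bounded and that $\alpha<2/n$. There is a constant $C$, which depends on the bound on the iterates, such that*

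$$f(x_l)-f(x_k)\le C\eta_N^{\,1-n\alpha/2}$$

*whenever $l\ge k$ and iteration $k$ belongs to a stage $N$ with $j(N)\ge1$.*

**Proof.** Let $M>N$ and $f(y_N)<t\le f(y_M)$. For the first $L>N$ with $f(y_L)\ge t$, (9) gives $f(y_L)-2K\eta_L\le t\le f(y_L)$. By (3), the interval $(f(y_N),f(y_M)]$ is therefore covered by the intervals $[f(y)-2^{p+1}Kh_j^p,\,f(y)]$, where $j\ge j(N)$ and $y$ is an iterate of level $j$. There are at most $Ch_j^{-n}$ distinct iterates of level $j$. Since $p>n$,

$$f(y_M)-f(y_N)\le C\sum_{j\ge j(N)}h_j^{p-n}\le C\eta_N^{1-n/p}.$$

The stages that contain $k$ and $l$ add at most $4K\eta_N$. □

**Theorem 6.2 (Convergence of the cost).** *Suppose that Assumption 3.1 holds and that the iterates are bounded. If (1) holds, or if $f\in\mathrm{Lip}(n)$, then $\{f(x_k)\}$ converges.*

**Proof.** By (9), it suffices to consider the bounded sequence $\{f(y_N)\}$. If $\zeta\ge2K$, every accepted step decreases $f$. If $\sum\eta_N<\infty$, then $f(y_N)+2K\sum_{M>N}\eta_M$ is nonincreasing. If $\alpha<2/n$, Proposition 6.1 shows that the upper limit does not exceed the lower limit.

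Now let $f\in\mathrm{Lip}(n)$, and suppose that $t$ lies strictly between the lower and upper limits. For infinitely many $N$, we have $f(y_{N-1})<t\le f(y_N)$. By (9), a subsequence of these $y_N$ converges to a point $y$ with $f(y)=t$. If no bound on coordinate $i$ is active at $y$, the unsuccessful search at $y_N$ gives, for large $N$ in this subsequence and $h=h_{j(N)}$,

$$\frac{f(y_N\pm he_i)-f(y_N)}{h}\ge-(\zeta+2K)\frac{\eta_N}{h}.$$

The right-hand side tends to zero by (3). As in [12], the Mean Value Theorem yields $\partial_if(y)=0$. Thus, $t$ is a critical value of the restriction of $f$ to one of the finitely many faces of $\mathbf X$, including $\mathbf X$ itself and its vertices. By Bates' theorem [4], the critical values of a $C^{r-1,1}$ function of $r$ variables have measure zero. Hence, they cannot fill an interval. □

These proofs also allow additional trial points on the current mesh, such as Hooke–Jeeves pattern moves, provided that they are subject to the same test.

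### 6.2. Worst-case errors

In the remainder of Section 6, we take $\mathbf X=\mathbb R^n$. If $\zeta<2K$, we set

$$\sigma\triangleq(2K-\zeta)/5 .$$

**Theorem 6.3 (Non-convergence for worst-case errors).** *Suppose that $\zeta<2K$, $\sum\eta_N=\infty$, $\alpha>2/n$ and $s<n$. Then there exist an $f\in\mathrm{Lip}(s)\cap C^2$ and errors satisfying (2) such that the iterates from $x_0=0$ are bounded and $\{f(x_k)\}$ does not converge.*

**Proof.** Choose $d$ with $\max\{p,s\}<d<n$, and apply Proposition 5.4 to the scale of Lemma 5.2(1). The origin is a vertex of every $\mathbf P_m$. Let $m(j)$ be the least $m\ge1$ with $\lambda^{(d-1)m}\le h_j^{p-1}$. Since $p<d$, we have $h_j/\lambda^{m(j)}\to0$. Hence, there is a $J\ge1$ such that $\mathbf P_{m(j)}$ is a path in $\mathbb M_j$ for all $j\ge J$.

By (7) and Proposition 5.4(2), $\|\nabla F\|\le Ch_j^{p-1}$ within distance $h_j$ of this path. Let $f\triangleq\kappa F$, with $\kappa>0$ so small that $f$ changes by at most $\sigma h_j^p$ between a mesh point of the path and any of its neighbors. We also require $\kappa\le2K\eta_N$ for the finitely many stages of level below $J$.

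To keep the iterate at $x$ during stage $N$, we set $\xi_N(x)=-K$ and $\xi_N=K$ elsewhere. We do this at $x_0$ on the levels below $J$.

To move it from $x$ to an adjacent point $x'$ of the path, we set $\xi_N(x')=-K$, $\xi_N(x)=K-\sigma$ and $\xi_N=K$ elsewhere. Then $f_N(x')-f_N(x)\le(2\sigma-2K)\eta_N<-\zeta\eta_N$. No other neighbor of $x$ lowers $f_N$, and no neighbor of $x'$ does. Hence, the stage ends at $x'$.

On level $j\ge J$, we traverse as many whole edges toward a chosen end of $\mathbf P_{m(j)}$ as $S_j$ stages allow, and then wait. Thus, each level ends at a vertex, which is a vertex of all later polygons. If the chosen end is not reached, the traversed arc together with the next edge is longer than $S_jh_j$. By Proposition 5.4(1) and (3), $F$ has then moved in the chosen direction by at least $cS_jh_j^p-Ch_j^{p-1}$.

By (4), these amounts have an infinite sum. Therefore, the chosen end is reached after finitely many levels. We then reverse the direction and repeat. This gives $\liminf f(x_k)=0$ and $\limsup f(x_k)=\kappa$. □

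### 6.3. Independent errors

We will now build the steering into the cost function. On each level, the function has a channel with high walls and a sawtooth floor. Each channel drains into the next one when the mesh is refined.

We suppose that (1) fails and that Assumption 3.2 holds. Then $2<p\le n$. We apply Proposition 5.4 with $d=p$ to the scale of Lemma 5.2(2), so that

$$\operatorname{dist}(\Gamma,\mathbb M_j)\ge ch_j/j^4. \tag{10}$$

Let $\mathbb M_j'\triangleq\mathbb M_j\setminus\mathbb M_{j-1}$ and $B_j\triangleq j^{2p+1}h_j^p$. Then $\omega(h_j)=o(B_j)$ and $B_j=O(h_j^{p-1})$.

*Channels.* For large $j$, let $m$ be the largest integer with $c\lambda^m>2h_j$, where $c$ is as in (5). Round each point of $\mathbf E_m$ to a nearest odd multiple of $h_j$. This map is strictly increasing. It turns $\mathbf P_m$ into a simple path in $\mathbb M_j$, moves each point by at most $h_j$, and at most doubles the length of each edge. Let $\mathbf W_j$ be the set of mesh points on this path. Let $t_j$ be the function $\tau_m$, transferred affinely to the rounded edges.

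Every point of $\mathbf W_j$ has at least $n-1$ coordinates that are odd multiples of $h_j$. Hence, $\mathbf W_j\subset\mathbb M_j'$. If two points of $\mathbf W_j$ differ by $h_je_i$, then the $i$th coordinate of one of them is an even multiple, so this point is interior to an edge parallel to $e_i$. Thus, only consecutive points of $\mathbf W_j$ are neighbors. Proposition 5.4 and (7) give the following properties.

(W1) The Hausdorff distance between $\mathbf W_j$ and $\Gamma$ is at most $C_1h_j$, for a constant $C_1\ge1$.

(W2) We have $|F-t_j|=o(B_j)$ on $\mathbf W_j$. Within distance $O(h_j)$ of $\Gamma$, a step changes $F$ by $o(B_j)$.

(W3) The function $t_j$ is monotone along $\mathbf W_j$, and its end values are within $Ch_j^p$ of $0$ and $1$. It changes by at most $Ch_j^p$ in one step, and by at least $cah_j^p-Ch_j^{p-1}$ over $a$ consecutive steps in one direction.

We number the points of $\mathbf W_j$ consecutively as $\pi_0,\dots,\pi_L$. We call level $j$ *upward* if $t_j$ increases with the index, and *downward* otherwise. These orientations will be chosen later. None of the constants depends on them.

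For $x\in\mathbb M_j'$, let $\ell_j(x)$ be the least number of steps within $\mathbb M_j'$ from $x$ to the set $\{\pi_0,\pi_2,\pi_4,\dots\}$. A path can bypass a point of $\mathbb M_{j-1}$ with at most two additional steps. Hence, $\ell_j(x)\le C(1+\operatorname{dist}(x,\mathbf W_j)/h_j)$. The mesh is bipartite, and the points $\pi_0,\pi_2,\dots$ lie in one class. Therefore, $\ell_j$ differs by exactly one between neighbors in $\mathbb M'_j$.

*Constants.* By (W1), we can choose an integer $D\ge2$ such that, for large $j$,

$$x\in\mathbb M_{j-1},\ \ \operatorname{dist}(x,\Gamma)\le C_12^{j_*}h_j\quad\Longrightarrow\quad\ell_j<D\text{ at all neighbors of }x\text{ in }\mathbb M_j. \tag{11}$$

By (W3), we can choose $\kappa>0$ such that $\kappa t_j$ changes by at most $\sigma h_j^p/2$ per step. We choose an integer $T$ with $(T-2)\sigma/2\ge2^{p+1}K$, and we set $C_2\triangleq C_12^{j_*}+D+1$. Last, we choose a large integer $J$ and an $x_0\in\mathbb M_J$ within $h_J$ of a point of $\Gamma$ at which $F=0$.

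*Cost function.* We assign a height $b(z)$ to each mesh point $z$. We set $b(x_0)\triangleq DB_J$, and $b\triangleq DB_J+\kappa+2K\eta_1$ on the rest of $\mathbb M_J$. For $j>J$, we set

$$b(z)\triangleq\big(D+\min\{\ell_j(z),D\}\big)B_j,\qquad z\in\mathbb M_j'\setminus\mathbf W_j, \tag{12a}$$

$$b(\pi_a)\triangleq DB_j+\kappa\big(t_j(\pi_a)-F(\pi_a)\big)+\tfrac12\sigma h_j^p\,(a\bmod T). \tag{12b}$$

By (W2), $b=(D+o(1))B_j$ on $\mathbf W_j$. Since $B_{j-1}/B_j\to2^p>4$, for large $J$ all heights are positive and

$$b\le2DB_j\ \text{ on }\mathbb M_j',\qquad b\ge3DB_j\ \text{ on }\mathbb M_{j-1},\qquad j>J. \tag{13}$$

Let $\psi\ge0$ be a $C^\infty$ function with $\psi(0)=1$ that vanishes for $\|x\|\ge1$. Let $\theta_j\triangleq h_j/j^5$, and let $i(z)$ be the least $i\ge J$ with $z\in\mathbb M_i$. We define

$$f(x)\triangleq\kappa F(x)+\sum_{z\in\bigcup_j\mathbb M_j}b(z)\,\psi\!\left(\frac{x-z}{\theta_{i(z)}}\right). \tag{14}$$

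**Lemma 6.4.** *For large $J$, the function $f$ is nonnegative and belongs to $\mathrm{Lip}(s)$ for all $s<p$. If $j\ge J$, $x\in\mathbb M_j$ and $\operatorname{dist}(x,\Gamma)\le C_2h_j$, then $f(x)=\kappa F(x)+b(x)$.*

**Proof.** The terms with $i(z)=i$ have disjoint supports. For $i>J$, the $\mathrm{Lip}(s)$ norm of their sum is $O(B_i\theta_i^{-s})=O(i^{2p+1+5s}h_i^{p-s})$. This is summable for $s<p$.

Suppose that the term of some $z\ne x$ does not vanish at $x$, and let $i=i(z)$. Then $\min\{h_i,h_j\}\le\|x-z\|<\theta_i<h_i$, and hence $h_j<\theta_i$. It follows that $\operatorname{dist}(z,\Gamma)\le(1+C_2)h_i/i^5$. For large $J$, this contradicts (10). □

In particular, $f(\pi_a)=\kappa t_j(\pi_a)+DB_j+\frac12\sigma h_j^p(a\bmod T)$. By (3) and the choice of $\kappa$ and $T$, every stage $N$ of level $j>J$ satisfies

$$f(\pi_{a+1})-f(\pi_a)\le\sigma\eta_N\qquad\text{for }0\le a<L, \tag{15a}$$

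$$f(\pi_{a})-f(\pi_{a+1})\ge2K\eta_N\qquad\text{if, in addition, }T\text{ divides }a+1. \tag{15b}$$

**Lemma 6.5.** *Let $J$ be large, and let the errors satisfy (2). Then the iterates stay at $x_0$ on the levels $j\le J$. On each level $j>J$ with $S_j>0$, they reach $\mathbf W_j$ within $D$ steps of the first stage and remain there until the level ends. While they are in $\mathbf W_j$, the number $\lfloor a/T\rfloor$ associated with the current point $\pi_a$ never decreases.*

**Proof.** On the levels $j\le J$, the trial points lie in $\mathbb M_J\setminus\{x_0\}$, where $f\ge f(x_0)+2K\eta_1$. Hence, none passes the test.

We treat the levels $j>J$ by induction. The level starts at $x_0$ or in the channel of the preceding level. In either case, its starting point satisfies the hypothesis of (11), because the level has increased by at most $j_*$. All points considered below lie within $C_2h_j$ of $\Gamma$. By Lemma 6.4, (W2) and $\eta_N=o(B_j)$, a step that lowers $b$ by at least $B_j/2$ passes the test, and a step that raises $b$ by at least $B_j/2$ fails it.

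By (13), every neighbor of the starting point passes. By (11), the first step leads to a point of $\mathbb M_j'$ with $\ell_j<D$. At such a point outside $\mathbf W_j$, the neighbors that pass are exactly those in $\mathbf W_j$ and those with smaller $\ell_j$. There is at least one of them. Thus, $\mathbf W_j$ is reached within $D$ steps, before the stage ends.

Every step that leaves $\mathbf W_j$ raises $b$ by at least $B_j/2$, and therefore fails. The last assertion follows from (15b). □

We can now state our main result.

**Theorem 6.6 (Almost sure ascent).** *Suppose that Assumption 3.2 holds, that $\zeta<2K$, $\sum\eta_N=\infty$ and $\alpha\ge2/n$, and that the errors are independent. Let $\delta\in(0,1)$. For each statement below, there exist an $x_0$, a $\kappa>0$ and a non-random function $f$, with $f\in\mathrm{Lip}(s)$ for all $s<2/\alpha$, $\min f=0$ and $f(x_0)<\delta\kappa$, such that the iterates are bounded and the statement holds with probability one.*

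(1) $\lim_{k\to\infty}f(x_k)=\kappa$.

(2) $\liminf_{k\to\infty}f(x_k)=0$ *and* $\limsup_{k\to\infty}f(x_k)=\kappa$.

**Proof.** We take $f$ as in (14). Its minimum is zero, because its values at the lower ends of the channels tend to zero. Since $\kappa$ does not depend on $J$, we have $f(x_0)=\kappa F(x_0)+DB_J<\delta\kappa$ for large $J$. By Lemmas 6.4 and 6.5, the iterates are bounded and

$$f(x_k)-\kappa F(x_k)\to0. \tag{16}$$

Consider a stage $N$ of level $j>J$, other than the first stage of that level. It starts at some $\pi_a$. We call the stage *favorable* if

$$\xi_N(\pi_{a-1})>K-\sigma,\qquad K-3\sigma<\xi_N(\pi_a)<K-2\sigma,\qquad\xi_N(\pi_{a+1})<-K+\sigma.$$

Here, $\pi_{-1}$ and $\pi_{L+1}$ are arbitrary fixed points of $\mathbb M_j\setminus\mathbf W_j$. The index $a$ is determined by the earlier stages. Hence, given those stages, the stage is favorable with a probability $q>0$ that depends only on $\sigma$ and on the error distribution. These events are therefore independent.

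In a favorable stage with $a<L$, (15a) gives

$$f_N(\pi_{a+1})-f_N(\pi_a)<(5\sigma-2K)\eta_N=-\zeta\eta_N.$$

If $a>0$, it also gives $f_N(\pi_{a-1})>f_N(\pi_a)$. Thus, the algorithm moves to $\pi_{a+1}$. It cannot return to $\pi_a$ within the stage, so the stage ends at an index greater than $a$.

From the stages of level $j$ after the first, we form $\max\{0,\lfloor(S_j-1)/T\rfloor\}$ disjoint groups of $T$ consecutive stages. Let $G_j$ be the number of groups in which every stage is favorable. The $G_j$ are independent binomial variables, with mean at least $q^T(S_j/T-1)$, and their joint distribution does not depend on the orientations. The series $\sum G_jh_j^p$ is a sum of independent, nonnegative, uniformly bounded terms, one for each group. By (4), its expectation is infinite. Hence,

$$\sum_{j>J}G_jh_j^p=\infty\qquad\text{with probability one.} \tag{17}$$

Let $Y_j$ be the last iterate of level at most $j$. Suppose that level $j$ enters $\mathbf W_j$ at $\pi_a$ and ends at $\pi_{a'}$. A group counted by $G_j$ either increases $\lfloor\cdot/T\rfloor$ of the index or reaches $\pi_L$. By Lemma 6.5, this progress is never lost. Thus, $a'>L-T$ or $a'-a>(G_j-1)T$. If the level is upward, (W2) and (W3) yield

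$$F(Y_j)\ge\min\{1,\,F(Y_{j-1})+cG_jh_j^p\}-Ch_j^{p-1}. \tag{18}$$

This also holds if $S_j=0$. Likewise, every iterate $x$ of an upward level satisfies

$$F(x)\ge F(Y_{j-1})-Ch_j^{p-1}. \tag{19}$$

If $j_1\ge J$ and all levels in $(j_1,j_2]$ are upward, induction on (18) gives

$$F(Y_{j_2})\ge\min\Big\{1,\ c\sum_{j_1<j\le j_2}G_jh_j^p\Big\}-Ch_{j_1}^{p-1}. \tag{20}$$

If they are all downward, the same bound holds for $1-F(Y_{j_2})$.

To obtain (1), we make all levels upward. By (17) and (20), $F(Y_j)\to1$ with probability one. Statement (1) now follows from (19), (16) and $F\le1$.

To obtain (2), we use (17) to choose non-random integers $J=J_0<J_1<\cdots$ such that

$$\Pr\Big(\sum_{J_{r-1}<j\le J_r}G_jh_j^p<r\Big)\le2^{-r}.$$

We make the levels in $(J_{r-1},J_r]$ upward for odd $r$ and downward for even $r$. By the Borel–Cantelli lemma and (20), with probability one, $F(Y_{J_r})$ tends to $1$ along odd $r$ and to $0$ along even $r$. Statement (2) follows from (16). □

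Since $2/\alpha>2$, these cost functions are twice continuously differentiable. In Theorems 6.3 and 6.6, all trial points lie in a fixed bounded set. We may therefore impose sufficiently wide box constraints. We may also make the level sets bounded, as required in [12], by adding a smooth coercive function that vanishes on this set. There is no conflict with [12], because all accumulation points lie in $\Gamma$ and are stationary.

### 6.4. Necessary and sufficient conditions

**Theorem 6.7 (Characterization).** *Fix $n$, $\alpha\in(0,1)$, $\zeta\ge0$, $K>0$, $\Delta_0>0$ and a sequence $\{\eta_N\}$ that satisfies Assumption 3.2. Let $\mathbf X=\mathbb R^n$.*

(1) *Let $s>1$. The cost converges along every bounded sequence of iterates, for all $f\in\mathrm{Lip}(s)$, all $x_0$ and all errors satisfying (2), if and only if condition (1) holds or $s\ge n$.*

(2) *Let the errors be independent, with a given distribution. The cost converges almost surely on the event that the iterates are bounded, for all $f\in C^2$ and all $x_0$, if and only if condition (1) holds.*

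**Proof.** Sufficiency is Theorem 6.2. Necessity in the second part is Theorem 6.6(2). For necessity in the first part, we use Theorem 6.3 if $\alpha>2/n$. If $\alpha=2/n$, the function in Theorem 6.6(2) belongs to $\mathrm{Lip}(s)$ for all $s<n$, and we fix a realization of the errors for which the cost oscillates. □

## 7. Choice of the algorithm parameters

We will now apply these results to the office building problem of [12]. It has $n=5$ box-constrained parameters, and the reported runs use $\alpha\le1/3$ and a geometric sequence $\{\eta_N\}$. Thus, the second and third conditions in (1) both hold. Neither requires knowledge of $K$.

Suppose instead that each increase in precision adds one time step to a first-order integration scheme, so that $\eta_N=1/N$, and let $\zeta=0$ and $\alpha=1/3$. With five parameters, the cost still converges for every continuously differentiable cost function on a bounded box. With six parameters, Theorem 6.6 gives a $C^5$ cost function for which it fails to converge with probability one.

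One can also remove the restriction by requiring a decrease of $\zeta\Delta_k^2$, with $\zeta>0$, instead of $\zeta\eta_N$. By (3), $\eta_N/\Delta_k^2\to0$. Hence, for bounded iterates, every sufficiently late accepted step lowers the true cost, whatever the value of $K$.

## 8. Conclusion

Increasing the precision of a simulation can make a pattern search accept a worse design. For bounded iterates, and for error bounds whose successive ratios stay away from zero, we have determined exactly when these losses can prevent convergence of the cost. This can happen if and only if $\zeta<2K$, the error bounds are not summable, and $\alpha\ge2/n$. In that range, independent, unbiased errors suffice to cause the failure with probability one.

Our counterexamples are constructed for given algorithm parameters, and we do not claim that they arise from building models. For worst-case errors, the smoothness threshold is exactly $C^{n-1,1}$. For independent errors, we have obtained the same threshold when $\alpha=2/n$. When $\alpha>2/n$, we have not determined whether independent errors can cause the failure in $\mathrm{Lip}(s)$ for $2/\alpha\le s<n$.
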